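# Outperform Human Responses without Estimating Their Density: An Optimal Support Constraint Method for Preference Finetuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Firms that automate their replies to customers usually hold one human response per review. They may also have an automatic judge that ranks responses but cannot detect fabrication. They want a model that the judge prefers to the human and that does not hallucinate. The usual approach estimates the density of human responses and constrains the model to it. We determine when the goal is attainable and at what cost, with no assumption on the human policy or the judge.

Hallucination is defined by an unknown member of a class of binary flags. Let $d$ be the VC dimension of this class on sets of distinct reviews. From $n$ examples, our learner loses to the human with probability at most $\beta$. If humans trigger a flag at rate $\eta$, the learner triggers it at rate at most

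$$\frac{(1+\varepsilon)\eta}{2\beta}+O_\varepsilon\!\left(\frac{d}{\beta n}\ln\Big(e+\frac{\beta n}{d}\Big)\right).$$

The factor $1/(2\beta)$ cannot be improved even when the human density is known. When humans do not hallucinate, the worst-case number of examples needed for hallucination rate $\alpha$ is $\Theta\big(\frac{d}{\alpha\beta}\ln\frac1\alpha\big)$. A class is learnable in this sense if and only if $d$ is finite. In contrast, any method that fits a model to the human responses and then applies the judge separately at each review needs a number of examples proportional to the number of possible responses, even when $d=1$.

## 1. Introduction

Preference finetuning aims to produce a model that is better than its training data. Wang and Ge (2026) pursue this aim for responses to hotel reviews. Their preferences come from service recovery theory, so they can be computed without human raters. Their data contain a single managerial response for each review. They report that the finetuned model wins comparisons against the managers and rarely hallucinates.

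To let the model improve on the data while remaining trustworthy, they add a support constraint based on an estimated density. They prove a single-policy coverage bound for a surrogate of the resulting objective. That proof identifies the estimated density with the law that generated the data. It therefore leaves open the question behind their experiments: *from one response per review, how often can a learner beat the human, and how much hallucination must it accept?*

Three obstacles stand in the way. *First*, the density of human text may be impossible to estimate. Whether a response is acceptable can follow a simple rule even when the manager's choice among acceptable responses is arbitrary. *Second*, the win rate is not the expectation of a known reward. It depends on how well the human would have answered a review that the learner has never seen. *Third*, the data contain no labeled hallucinations, and optimizing a judge seeks out whichever ones the learned constraint has missed.

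We answer the question with matching upper and lower bounds. Our learner hides half of the human responses and considers every way of filling them in that no flag can distinguish from the visible half. It finds a filling that is competitive with all the others and plays its best part. A curriculum repeats this step on the examples that the current policy still loses. As the sample grows, the trade-off between winning and hallucinating approaches the best worst-case trade-off available with the true density. The bounds do not depend on the length or number of responses.

## 2. LITERATURE REVIEW

### 2.1 Support Constraints and Quantilizers

Support constraints were introduced in offline reinforcement learning as a weaker alternative to distribution matching (Kumar et al. 2019). They are commonly implemented with a learned density (Wu et al. 2022, Wang and Ge 2026). Single-policy guarantees for offline preference learning use a known reference policy (Huang et al. 2025) or pessimism over a realizable reward class (Zhan et al. 2024). Those guarantees concern expected reward.

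The closest benchmark for our objective is the quantilizer of Taylor (2016). It samples from the best $q$-fraction of a trusted distribution, and so multiplies every nonnegative cost by at most $1/q$. Best-of-$N$ sampling is a close relative (Beirami et al. 2025). Both need access to the trusted distribution at the test input. Cohen et al. (2024) show that regularizing toward a learned imitator can be unsafe. Wachi et al. (2026) show how search amplifies the errors of a learned safety filter. We recover Taylor's guarantee without access to the trusted distribution or a model of it.

### 2.2 Learning from Demonstrations

Syed and Schapire (2007) and Joshi et al. (2025) match a demonstrator's expected reward using a finite reward class and no policy model. Joshi et al. also show that likelihood maximization can fail in this setting. Later work treats richer classes and multiple attempts (Dewasurendra 2026, Chakraborty and Ma 2026, Hanneke et al. 2026a). The learner of Hanneke et al. (2026a), like ours, pools the training inputs with the test input. Hanneke et al. (2026b) characterize learnability when the reference policy can be sampled at the test input.

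These works seek a correct answer or the demonstrator's value. In our setting a fixed template is always acceptable, and the difficulty is to remain acceptable while outranking almost every human response.

### 2.3 Hallucination and Selective Prediction

Hanneke et al. (2018) avoid invalid outputs by querying a validity oracle. Wu et al. (2025) study generation from valid examples when the set of facts lies in a known class. Neither involves a judge.

The closest technical precedent is Goldwasser et al. (2020). For binary classification under arbitrary covariate shift, they obtain test error $O(\epsilon)$ with rejection rate $\tilde O(d/(n\epsilon))$. They also prove an $\Omega(\sqrt{d/n})$ lower bound on the sum of the two. Our problem with only two responses is closely related to theirs, and the product form of the trade-off is due to them. We treat arbitrarily many ranked responses and determine the leading constant, the logarithmic factor, and the characterizing dimension.

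## 3. DENSITY-FREE SUPPORT CONSTRAINTS FOR PREFERENCE FINETUNING

### 3.1 Overview

Let $\mathcal X$ be a countable set of reviews, each including any context shown to the model. Let $\mathcal Y$ be a finite set of responses that contains a *template* $\bot$. A *judge* is an arbitrary function $r:\mathcal X\times\mathcal Y\to\mathbb R$.

A *flag* is a function $f:\mathcal X\times\mathcal Y\to\{0,1\}$ with $f(x,\bot)=0$ for all $x$. We read $f(x,y)=1$ as saying that $y$ is a hallucination. The learner knows $r$ and a class $\mathcal F$ of flags that contains the zero flag. It does not know which flag is the relevant one.

The learner receives $n$ independent review–response pairs from an arbitrary unknown distribution $P$. It then sees the review of a fresh pair $(x,y)\sim P$ and outputs $\hat y$. Define

$$\mathrm{loss}=\Pr\big[r(x,y)>r(x,\hat y)\big],\qquad \mathrm{hal}_f=\mathbb E f(x,\hat y),\qquad \eta_f=\mathbb E f(x,y).$$

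These averages include the training sample and the learner's randomness. A tie is not a loss, since the human response may already be the best one.

A *transversal* is a set of pairs $(x_i,y_i)$ whose reviews are distinct. The *transversal dimension* $d$ of $\mathcal F$ is the largest size of a transversal that $\mathcal F$ shatters. It is at most the VC dimension of $\mathcal F$ and can be much smaller. We assume $d\ge1$, since otherwise $\mathcal F=\{0\}$.

Table 1. Challenges, gaps, and contributions.

| Research Challenges | Research Gaps | Technical Contributions |
|---|---|---|
| The human density may be unlearnable | Quantilizers and support constraints presuppose it | A barrier for that approach (Theorem 3.2) and a learner that avoids it (Theorem 3.4) |
| The win rate depends on unseen human responses | Learners from demonstrations match expected reward | A game that attains the optimal factor $1/(2\beta)$ (Theorems 3.4 and 4.1) |
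| No hallucination is labeled | The known trade-off is for two labels and is tight up to logarithms | Tight sample complexity and a classification of all classes (Theorems 4.2 and 4.3) |

### 3.2 Theoretical Analysis of Density Estimation-based Constraints

Call a learner *local* if it is a single rule for all judges and its output at a review $x$ depends on the judge only through $r(x,\cdot)$. It may use the training data in any way.

For example, fit a reference policy and a density to the human responses. Then maximize, over all policies, the expected judge score minus a KL or $\chi^2$ penalty plus any density term. This problem separates across reviews, so its solution is local. Density thresholds, quantilizers, and best-of-$N$ sampling from a fitted model are also local.

**Theorem 3.2.** For every $M\ge2$ there is a class of VC dimension one, with $M+1$ responses, for which the following holds. Suppose a local learner achieves $\mathrm{loss}\le\beta$, and $\mathrm{hal}_f\le\alpha$ whenever $\eta_f=0$, for every judge and every $P$. Then
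$$n\ge(1-\alpha-\beta)M/2.$$

*Remarks:* The proof is in Online Appendix A-1. The number $M$ can be exponential in the response length. A local learner that sees the judge favor an unfamiliar response cannot tell whether it is what the human would write or a flaw in the judge. It could tell by noticing that the judge favors the same response on other reviews, where no human used it. The theorem does not cover optimization within a restricted policy class, which can couple different reviews.

### 3.3 The Learner

At each review, break the judge's ties in a fixed way to obtain a strict order $\succ$. Bounding $\Pr[y\succ\hat y]$ bounds the loss.

Let $w$ be a distribution over responses to one review, and write $w(\succeq y)$ for the mass of responses at least as good as $y$. For $q\in(0,1]$, the *quantilizer* $Q_qw$ is defined by $(Q_qw)(\succeq y)=\min\{1,w(\succeq y)/q\}$. It satisfies

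$$Q_qw\le \frac wq,\qquad \ell_q(w,y):=\Pr_{g\sim Q_qw}[y\succ g]=\Big(1-\frac{w(\succeq y)}q\Big)_+,\qquad \mathbb E_{y\sim w}\,\ell_q(w,y)\le\frac q2. \tag{1}$$

The last expectation is a right Riemann sum of the nonincreasing function $(1-u/q)_+$ on $[0,1]$, whose integral is $q/2$.

Fix $\gamma\in(0,1/4]$ and set

$$L=\lceil2/\gamma^2\rceil,\qquad t_0=\frac2\gamma\ln\frac4{\gamma^2},\qquad K(s)=t_0+\frac{2Ld}{\gamma}\ln\Big(e+\frac{e(3s+t_0)}d\Big).$$

The learner is built from *stages*. A stage has a parameter $q$, a new review, and $m-1$ training pairs whose responses are all $\succeq\bot$. It considers only responses $\succeq\bot$. Sections 3.3.1 to 3.3.3 define one stage.

#### 3.3.1 Pooling and Repeated Reviews

Insert the new review among the training pairs at a uniformly random position $I\in\{1,\dots,m\}$. Positions with the same review form a *group*. A group of size $\nu$ is *heavy* if $\nu\ge2/(\gamma q)$, and *light* otherwise.

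Consider the group of $I$. Put $k=\lceil q\nu\rceil$ if it is heavy and $k=L$ if it is light. List the $k$ best responses of its other members, with multiplicity, padding with $\bot$ if needed. Draw $u$ uniformly from this list. If the group is heavy, return $u$. Otherwise continue.

#### 3.3.2 A Support Constraint on the Whole Pool

Split the light positions into a visible set $A$ and a hidden set $B$. Put $I$ in $B$ and assign each other light position by a fair coin. Let $s_A$ be the number of $i\in A$ with $y_i\ne\bot$.

A *completion* $w=(w_i)_{i\in B}$ assigns a distribution over responses to each hidden position. It is *plausible* if

$$\sum_{i\in B}\mathbb E_{y\sim w_i}f(x_i,y)\le(1+2\gamma)\sum_{i\in A}f(x_i,y_i)+K(s_A)\qquad\text{for every }f\in\mathcal F. \tag{2}$$

The set $\mathcal W$ of plausible completions is compact and convex, and it contains the all-template completion. Constraint (2) permits an unfamiliar response at any single review. It forbids using, at many reviews, responses that one flag separates from the human ones.

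#### 3.3.3 Preference Optimization as a Game

Choose $w\in\mathcal W$ such that

$$\sum_{i\in B}\mathbb E_{y\sim v_i}\,\ell_q(w_i,y)\le\frac q2|B|\qquad\text{for every }v\in\mathcal W. \tag{3}$$

Lemma A-3-1 shows that such a $w$ exists. The choice is made by a fixed rule that sees the pooled reviews, the split, and the visible responses. The rule does not see which hidden position is $I$. Draw $g\sim Q_qw_I$ and return the better of $u$ and $g$.

The existence proof is the minimax argument for stable lotteries in committee selection (Cheng et al. 2020, Charikar et al. 2025), with reviews as voters and completions as candidates. The split is the double sample of Vapnik and Chervonenkis (1971), used here inside the algorithm.

#### 3.3.4 Curriculum Learning

For a target $\beta\in(0,1/2]$, put
$$q_j=\frac{2\beta}{1+3\gamma}\,\gamma^{-j},\qquad m_j=\lceil n2^{-j-1}\rceil,$$
and let $J$ be the largest $j$ with $q_j\le1$. Let $\pi_{J+1}$ always output $\bot$. For $j=J,J-1,\dots,0$:

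1. Take $m_j-1$ unused training pairs. For each pair, call $\pi_{j+1}$ on its review. Keep the human response if it beats the output, and otherwise replace it by $\bot$. We call this *censoring*.
2. Define $\pi_j$ to return the better of two outputs: that of $\pi_{j+1}$, and that of a stage with parameter $q_j$ run on the censored pairs.

Every call uses fresh randomness. The learner is $\pi_0$, and it uses fewer than $n$ pairs. Training on the examples that earlier predictors get wrong is boosting by filtering (Schapire 1990). Using error regions to reduce a logarithm follows Simon (2015) and Hanneke (2016).

### 3.4 Theoretical Guarantee

**Theorem 3.4.** For every $\varepsilon>0$ there are constants $\gamma$ and $C_\varepsilon$ with the following property. Let $\mathcal F$ have finite transversal dimension $d$. For every judge, every $P$, every $n\ge1$, and every $\beta\in(0,1/2]$, the learner above satisfies $\mathrm{loss}\le\beta$ and

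$$\mathrm{hal}_f\le\frac{1+\varepsilon}{2\beta}\,\eta_f+\frac{C_\varepsilon d}{\beta n}\ln\Big(e+\frac{\beta n}{d}\Big)\qquad\text{for every }f\in\mathcal F.$$

*Remarks:* The proof is in Online Appendices A-2 and A-3. By (1), a learner that knew the human policy $\mu$ could play $Q_{2\beta}\mu$ and obtain loss at most $\beta$ with $\mathrm{hal}_f\le\eta_f/(2\beta)$. Theorem 3.4 approaches this bound even when no review is ever seen twice.

The theorem also gives a single-policy bound of the kind sought by Wang and Ge, with no reference policy. Suppose $r\in[0,R]$, and let $\mathcal V$ be the expected value of the true reward $r\cdot(1-f)$. For any policy $\pi^*$, put $C^{\pi^*}=\mathbb E_{\pi^*}[1/\mu]$. By Cauchy–Schwarz, $\pi^*$ beats the learner with probability at most $\sqrt{\beta\,\mathbb E_{\pi^*}[\pi^*/\mu]}\le\sqrt{\beta C^{\pi^*}}$. Hence
$$\mathcal V(\pi^*)-\mathbb E\,\mathcal V(\pi_0)\le R\big(\sqrt{\beta C^{\pi^*}}+\mathrm{hal}_f\big).$$
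We do not claim that this consequence is optimal for expected reward.

### 3.5 One-Pass Learners for Finite Classes

For finite $\mathcal F$ there are simpler learners. Both use multiplicative weights over flags, as Joshi et al. (2025) do over rewards. In this section $\gamma\in(0,1/2]$, and the proofs are in Online Appendix A-4.

#### 3.5.1 A Support Constraint in Closed Form

Put $\lambda=2\beta\gamma/(1+\gamma)$ and $U_{\max}=2|\mathcal F|/(\gamma\lambda n)$. Start with weights $W_1(f)=1$. At step $t$, define the *price* of a response by
$$c_t(x,y)=\sum_fW_t(f)f(x,y).$$
The $t$-th policy draws $U$ uniformly from $[0,U_{\max}]$ and returns the judge's favorite response among those with price at most $U$. Let $a_t(f)$ be the probability that this policy triggers $f$ at $x_t$, and update

$$W_{t+1}(f)=W_t(f)\big(1+\lambda a_t(f)-\gamma f(x_t,y_t)\big).$$

The learner uses the $t$-th policy for a uniformly random $t\le n$. The uniform budget is the randomization of Bell and Cover (1980).

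**Theorem 3.5.1.** For $\beta\le1/2$, this learner has $\mathrm{loss}\le\beta$ and, for every $f\in\mathcal F$,

$$\mathrm{hal}_f\le\frac{(1+\gamma)^2}{2\beta}\left[\frac{\eta_f}{1-\gamma}+\frac{\ln\big((1+1/\gamma)|\mathcal F|\big)}{\gamma n}\right].$$

#### 3.5.2 A Judge Chosen after Training

Theorem 3.2 shows that training cannot ignore the judge. It is enough, however, to know a finite class that contains it.

**Theorem 3.5.2.** Let $\mathcal R$ be a finite class of judges and let $q\in(0,1]$. Using only the training pairs, $\mathcal F$, and $\mathcal R$, one can construct a random reference policy $\hat\mu$ such that, for every $r\in\mathcal R$ and $f\in\mathcal F$, the policy $Q_q\hat\mu$ formed with $r$ satisfies

$$\mathrm{loss}\le(1+\gamma)\left[\frac{q}{2(1-\gamma)}+\frac{\ln(2|\mathcal R|)}{\gamma n}\right],\qquad \mathrm{hal}_f\le\frac{1+\gamma}{q}\left[\frac{\eta_f}{1-\gamma}+\frac{\ln(2|\mathcal F|)}{\gamma n}\right].$$

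The second bound holds for every judge, including one outside $\mathcal R$ or one learned from the same data.

The construction is a form of defensive forecasting (Vovk et al. 2005).

## 4. THEORETICAL EVALUATION

We now compare Theorem 3.4 with all possible learners. The proofs are in Online Appendices A-5 and A-6.

### 4.1 Comparison with a Known Density

**Theorem 4.1.** Let $\beta<1/2$ and let $M>1/(1-2\beta)$ be an integer. There are a class with $d=1$, a judge, and a distribution $P$ with the following property. Every learner with $\mathrm{loss}\le\beta$, even one that knows $P$, has $\mathrm{hal}_f\ge\eta_f/(2\beta+1/M)$ for some flag with $\eta_f=1/M$.

This is the usual optimality argument for quantilizers, stated for win rates. Letting $M$ grow shows that the factor $1/(2\beta)$ is best possible.

### 4.2 Sample Complexity

Let $n^*_{\mathcal F}(\alpha,\beta)$ be the least $n$ such that, for every judge, some learner achieves the following for every $P$: $\mathrm{loss}\le\beta$, and $\mathrm{hal}_f\le\alpha$ whenever $\eta_f=0$.

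**Theorem 4.2.** There are universal constants $c,C>0$ such that, for $d\ge2$ and $\alpha,\beta\in(0,1/60]$,

$$c\,\frac d{\alpha\beta}\ln\frac1\alpha\ \le\ \sup_{\mathcal F}n^*_{\mathcal F}(\alpha,\beta)\ \le\ C\,\frac d{\alpha\beta}\ln\frac1\alpha .$$

The supremum is over classes of transversal dimension at most $d$. For $d\ge15$, the lower bound holds for linear threshold flags on a suitable map into $d$ features.

*Remarks:* The rate has no factor $\ln(1/\beta)$. The bound for a single stage contains one, and the curriculum removes it. The hard class in the proof has $\ln|\mathcal F|=O(d\ln(1/\alpha))$, so the rate $\ln|\mathcal F|/(\alpha\beta)$ from Theorem 3.5.1 is also tight on that class.

### 4.3 Classification of All Flag Classes

A *star* is a transversal $\{(x_i,y_i)\}$ for which there are flags $f_i\in\mathcal F$ with $f_i(x_j,y_j)=\mathbb 1\{i=j\}$. Let $d_\star\ge d$ be the largest size of a star. This is a transversal version of the star number of Hanneke and Yang (2015).

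**Theorem 4.3.** Every class falls into exactly one of three cases. The bounds hold for $\alpha,\beta\in(0,1/60]$, with constants that depend only on the class.

1. If $d_\star<\infty$, then $n^*_{\mathcal F}=\Theta(1/\beta)$. The upper bound holds even with $\alpha=0$.
2. If $d<\infty$ and $d_\star=\infty$, then $n^*_{\mathcal F}$ is $\Omega\big(\frac1{\alpha\beta}\big)$ and $O\big(\frac1{\alpha\beta}\ln\frac1\alpha\big)$.
3. If $d=\infty$, then $n^*_{\mathcal F}=\infty$.

## 5. CONCLUSION AND DISCUSSION

### 5.1 Research Contribution

(1) One response per review suffices to approach the guarantee of a quantilizer built on the true human policy, even when that policy cannot be learned. (2) The number of examples needed is determined up to a constant factor in the worst case, and a single dimension decides whether it is finite. (3) Fitting a model of the human and then optimizing at each review separately can require exponentially more examples.

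### 5.2 Practical Implication

*First*, a support constraint should be trained against the judge that will be optimized within it. The useful evidence is a feature that is common among the judge's favorite responses and rare among human ones. *Second*, win rates and hallucination rates should be reported together. In the worst case, halving the loss rate at a fixed hallucination rate requires about twice as much data. *Third*, errors in the demonstrations can be amplified by a factor of $1/(2\beta)$, and more data does not remove this effect.

### 5.3 Future Work

Our results are statistical and hold in expectation. The game in Section 3.3 has a variable for every hidden position and response, so it is not efficient for long texts. The learner of Section 3.5.1 needs one weight per flag and an exact constrained optimizer. Efficient versions remain open, as does Theorem 3.5.2 for infinite classes of judges. We also assume that training and deployment inputs have the same law. Wang and Ge remove the augmented context at deployment, and our theorems do not cover that shift.

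# Online Appendix A-1

**Proof of Theorem 3.2.** Let reviews be uniform on $[M]=\{1,\dots,M\}$, and let $\mathcal Y=[M]\cup\{\bot\}$. The class consists of the zero flag and the flags $f_i(x,y)=\mathbb 1\{y=i\}$ for $i\in[M]$. Two pairs with the same response cannot be separated, and two pairs with different responses cannot both be flagged. So the VC dimension is one.

Draw a uniformly random function $\sigma:[M]\to[M]$ and an independent uniform $i\in[M]$. Consider two random instances.

- In the first, the human answers $\sigma(x)$, and $r(x,y)=\mathbb 1\{y=\sigma(x)\}$.
- In the second, the human answers $\sigma(x)$ if $\sigma(x)\ne i$ and $\bot$ otherwise, and $r(x,y)=\mathbb 1\{y=i\}$. Here $\eta_{f_i}=0$.

A local learner sees only the sample, the test review $x$, and the judge's favorite response $v$ at $x$. Compare both views with a hybrid that has the sample of the first instance and $v=i$.

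If $x$ is not in the sample, then $\sigma(x)$ is uniform and independent of the sample. So the first view is within $n/M$ of the hybrid in total variation. The second view equals the hybrid unless $\sigma(x_t)=i$ for some training review, which has probability at most $n/M$.

The loss requirement gives $\Pr[\hat y=v]\ge1-\beta$ in the first instance. The hallucination requirement gives $\Pr[\hat y=v]\le\alpha$ in the second. Hence $1-\alpha-\beta\le2n/M$. ∎

# Online Appendix A-2

**Proof of Theorem 3.4.** We use Lemma A-3-4, which analyzes one stage. Choose $\gamma\le1/4$ with $(1+3\gamma)^2/(1-\gamma)\le1+\varepsilon$. Let $e_j$ be the probability that the test response beats the output of $\pi_j$ under $\succ$.

Fix $j\le J$ and condition on the censored training sets of stages $J,\dots,j+1$. Then $\pi_{j+1}$ is a fixed randomized policy whose outputs are $\succeq\bot$. The censored pairs of stage $j$ are independent draws from a law $P_j$ whose responses are $\succeq\bot$.

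Censor the test pair as well, using the call to $\pi_{j+1}$ that $\pi_j$ makes. The result is one more independent draw from $P_j$. We have three facts:

- Every flag has rate at most $\eta_f$ under $P_j$.
- The probability $\rho_j=P_j(y\ne\bot)$ has expectation $e_{j+1}$.
- The human beats $\pi_j$ exactly when the censored test response beats the output of stage $j$.

*Loss.* Lemma A-3-4 gives
$$e_j\le\frac{1+\gamma}2q_j+\gamma^2e_{j+1}.$$
We have $e_{J+1}\le1<q_{J+1}$. If $e_{j+1}\le q_{j+1}=q_j/\gamma$, then $e_j\le\frac{1+3\gamma}2q_j\le q_j$. By downward induction, $e_0\le\frac{1+3\gamma}2q_0=\beta$.

*Hallucination.* The final output is $\bot$ or the output of some stage. So $\mathrm{hal}_f$ is at most the sum of the rates of the stages. The function $K$ is increasing and concave, and $n2^{-j-1}\le m_j\le n$. By Jensen's inequality,
$$\frac{\mathbb E K(\rho_jm_j)}{m_j}\le\frac{2^{j+1}K(q_{j+1}n)}n .$$
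Lemma A-3-4 now gives

$$\mathrm{hal}_f\le\frac{1+3\gamma}{2\beta}\sum_{j=0}^J\gamma^j\left[(1+3\gamma)\eta_f+\frac{2^{j+2}K(q_{j+1}n)}n\right].$$

The terms containing $\eta_f$ sum to at most $(1+\varepsilon)\eta_f/(2\beta)$. Since $q_{j+1}\le2\beta\gamma^{-j-1}$ and $d\ge1$,
$$K(q_{j+1}n)\le C'(j+1)\,d\ln(e+\beta n/d)$$
for a constant $C'$ that depends only on $\gamma$. The series $\sum_j(j+1)(2\gamma)^j$ is at most $4$, which gives the second term of the theorem. ∎

# Online Appendix A-3

The supporting lemmas use two standard results.

- *Minimax theorem* (Sion 1958). Let $G$ be continuous on a product of nonempty compact convex subsets of Euclidean spaces, convex in its first argument, and concave in its second. Then $\min_w\max_vG=\max_v\min_wG$.
- *Sauer's lemma* (Sauer 1972). A family of VC dimension at most $d$ on $s$ points has at most $\sum_{i\le d}\binom si\le(e+es/d)^d$ members.

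**Lemma A-3-1.** Some $w\in\mathcal W$ satisfies (3).

Proof. Let $G(w,v)$ be the left side of (3). It is continuous, convex in $w$, and linear in $v$. By (1), $G(v,v)\le q|B|/2$. Therefore
$$\min_w\max_vG(w,v)=\max_v\min_wG(w,v)\le\max_vG(v,v)\le q|B|/2.\qquad∎$$

**Lemma A-3-2.** Assign the elements of a fixed finite set $D$ to $A$ or $B$ by independent fair coins. For every $t\ge0$,
$$\Pr\big[\,|D\cap B|>(1+2\gamma)|D\cap A|+t\,\big]\le e^{-\gamma t/2}.$$

Proof. The variable $Z=(1+\gamma)^{|D\cap B|}(1-\gamma)^{|D\cap A|}$ has mean one. Also,
$$\ln\big[(1+\gamma)^{1+2\gamma}(1-\gamma)\big]=2\gamma\ln(1+\gamma)+\ln(1-\gamma^2)\ge\frac{2\gamma^2}{1+\gamma}-\frac{\gamma^2}{1-\gamma^2}\ge0 .$$
So on the event in question, $Z\ge(1+\gamma)^t\ge e^{\gamma t/2}$. Markov's inequality finishes the proof. ∎

**Lemma A-3-3.** Fix a group of size $\nu$ with review $x$ and responses $y_1\succeq\dots\succeq y_\nu\succeq\bot$. Let $u_t$ be the draw of Section 3.3.1, with list length $k$, when member $t$ is the new review. Then $u_t\succeq y_t$ for $t>k$, and
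$$\sum_t\Pr[y_t\succ u_t]\le\frac{k+1}2,\qquad \sum_t\mathbb Ef(x,u_t)\le\frac\nu k\sum_tf(x,y_t).$$

Proof. At least $\min\{t-1,k\}$ entries of the list for member $t$ are $\succeq y_t$. Hence $\Pr[y_t\succ u_t]\le(k-t+1)_+/k$, which gives the first two claims. For the third, each member appears in at most $\nu$ lists and is drawn from each with probability $1/k$. The padding is never flagged. ∎

**Lemma A-3-4.** Let the $m-1$ training pairs of a stage and the test pair $(x,y)$ be independent draws from a law $P'$ whose responses are $\succeq\bot$. Put $\rho=P'(y\ne\bot)$. For every $f\in\mathcal F$, the output $z$ of the stage satisfies

$$\Pr[y\succ z]\le\frac{1+\gamma}2q+\gamma^2\rho,\qquad \mathbb Ef(x,z)\le\frac1q\left[(1+3\gamma)\mathbb E_{P'}f+\frac{2K(\rho m)}m\right].$$

Proof. Include the test response in the pool. The pool $(x_i,y_i)_{i\le m}$ then has law $(P')^m$ and is independent of $I$. Condition on it, and let $S$ be its number of non-template responses. Write $z_i,u_i,g_i$ for the draws made when $I=i$. We bound sums over $i$ and divide by $m$ at the end.

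*Step 1: heavy groups.* Here $k=\lceil q\nu\rceil$ and $q\nu\ge2/\gamma$. By Lemma A-3-3, the expected number of losses in the group is at most $q\nu/2+1\le(1+\gamma)q\nu/2$. Its expected number of flagged outputs is at most $1/q$ times its number of flagged human responses.

*Step 2: removing the conditioning on $I$.* Let $\Lambda$ be the set of light positions. When $I=i\in\Lambda$, the split is a fair split of $\Lambda$ conditioned on $i\in B$. Given the split, $w$ does not depend on $i$. So for any functions $\psi_i$,

$$\sum_{i\in\Lambda}\mathbb E\,\psi_i(g_i)=2\,\mathbb E\sum_{i\in B}\mathbb E_{g\sim Q_qw_i}\psi_i(g), \tag{4}$$

where the split on the right is unconditioned.

*Step 3: flags at light positions.* Let $F=\sum_{i\in\Lambda}f(x_i,y_i)$. By (4), (1), (2), and $s_A\le S$,
$$\sum_{i\in\Lambda}\mathbb Ef(x_i,g_i)\le\frac{(1+2\gamma)F+2K(S)}q .$$
A light group has $\nu/L\le\gamma/q$, so Lemma A-3-3 gives $\sum_{i\in\Lambda}\mathbb Ef(x_i,u_i)\le\gamma F/q$. Since $z_i\in\{u_i,g_i\}$, combining these bounds with Step 1 gives
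$$\sum_{i\le m}\mathbb Ef(x_i,z_i)\le\frac1q\Big[(1+3\gamma)\sum_{i\le m}f(x_i,y_i)+2K(S)\Big].$$
Now average over the pool. Concavity gives $\mathbb EK(S)\le K(\rho m)$, which proves the second claim.

*Step 4: a plausible completion.* Sort each light group from best response to worst, breaking ties by position. Let $T$ be the set of positions that are among the first $L$ of their group and have $y_i\ne\bot$. Put $\sigma_i=y_i$ for $i\in T$ and $\sigma_i=\bot$ for $i\in\Lambda\setminus T$. We claim that, under an unconditioned split, the point masses at $(\sigma_i)_{i\in B}$ form a plausible completion with probability at least $1-\gamma^2/2$.

Let $S'$ be the number of light positions with $y_i\ne\bot$. Sorting $T$ by rank within groups partitions it into $L$ transversals, each of size at most $S'$. By Sauer's lemma, the sets $D_f=\{i\in T:f(x_i,y_i)=1\}$ take at most $(e+eS'/d)^{Ld}$ values. Put
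$$t_1=t_0+\frac{2Ld}\gamma\ln(e+eS'/d).$$
By Lemma A-3-2 and a union bound, with probability at least $1-\gamma^2/4$,
$$|D_f\cap B|\le(1+2\gamma)|D_f\cap A|+t_1\qquad\text{for all }f\in\mathcal F.$$
Apply the same lemma to the $S'$ light non-template positions. With probability at least $1-\gamma^2/4$ we have $S'\le3s_A+t_0$, and so $t_1\le K(s_A)$. Finally, $|D_f\cap A|\le\sum_{i\in A}f(x_i,y_i)$. When both events occur, (2) holds, which proves the claim.

*Step 5: losses at light positions.* If $i\in\Lambda\setminus T$, then $u_i\succeq y_i$, either because $y_i=\bot$ or by Lemma A-3-3. Hence $y_i\succ z_i$ implies $\sigma_i\succ g_i$ for every $i\in\Lambda$.

Apply (4) with $\psi_i(g)=\mathbb 1\{\sigma_i\succ g\}$. When the completion in Step 4 is plausible, (3) bounds the sum over $B$ by $q|B|/2$. Otherwise that sum is at most $|T|\le S$, because $g\succeq\bot$. Therefore
$$\sum_{i\in\Lambda}\Pr[y_i\succ z_i]\le\frac q2|\Lambda|+\gamma^2S .$$
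Add Step 1, divide by $m$, and use $\mathbb ES=\rho m$. This proves the first claim. ∎

# Online Appendix A-4

Both proofs use the following bound, valid for $a,b\in[0,1]$ and $\lambda>0$:

$$\ln(1+\lambda a-\gamma b)\ge\ln(1+\lambda a)+\ln(1-\gamma b)\ge\frac{\lambda a}{1+\lambda}-\frac{\gamma b}{1-\gamma}. \tag{5}$$

In both learners, the $t$-th policy depends only on the first $t-1$ pairs. Its expected performance on pair $t$ therefore equals its expected performance on the test pair, and it suffices to bound averages over $t$.

**Proof of Theorem 3.5.1.** The template has price zero, so every policy is well defined. The output has price at most $U$, so $\sum_fW_t(f)a_t(f)\le U_{\max}/2$. Summing the updates gives

$$\sum_fW_{n+1}(f)+\gamma\sum_{t=1}^nc_t(x_t,y_t)\le|\mathcal F|+\frac{n\lambda U_{\max}}2=(1+1/\gamma)|\mathcal F|. \tag{6}$$

The policy can lose at step $t$ only if $U<c_t(x_t,y_t)$. This has probability at most $c_t(x_t,y_t)/U_{\max}$. The weights are positive, so by (6) the average loss is at most
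$$\frac{(1+1/\gamma)|\mathcal F|}{\gamma nU_{\max}}=\frac{(1+\gamma)\lambda}{2\gamma}=\beta .$$
Inequality (6) also bounds each $W_{n+1}(f)$. Taking logarithms and using (5),
$$\sum_ta_t(f)\le\frac{1+\lambda}\lambda\left[\frac\gamma{1-\gamma}\sum_tf(x_t,y_t)+\ln\big((1+1/\gamma)|\mathcal F|\big)\right].$$
Since $\lambda\le\gamma$, we have $(1+\lambda)/\lambda\le(1+\gamma)^2/(2\beta\gamma)$. Divide by $n$ and take expectations. ∎

**Proof of Theorem 3.5.2.** For a review $x$, a distribution $w$ on $\mathcal Y$, and a response $y$, define a pair $(a_j,b_j)\in[0,1]^2$ for each flag and each judge:
$$(a_f,b_f)=\big(\mathbb E_{y'\sim w}f(x,y'),\ f(x,y)\big),\qquad (a_r,b_r)=\big(\ell_q(w,y),\ q/2\big),$$
where $\ell_q$ uses the order of $r$. Start with $W_1(f)=1/(2|\mathcal F|)$ and $W_1(r)=1/(2|\mathcal R|)$.

At step $t$ and review $x$, put $G(w,v)=\mathbb E_{y\sim v}\sum_jW_t(j)(a_j-b_j)$. This function is continuous, convex in $w$, and linear in $v$. By (1), $G(v,v)\le0$. As in Lemma A-3-1, some $w=\mu_t(\cdot\mid x)$ has $\sum_jW_t(j)(a_j-b_j)\le0$ for every $y$.

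Evaluate the pairs at $(x_t,\mu_t(\cdot\mid x_t),y_t)$ and set $W_{t+1}(j)=W_t(j)(1+\gamma a_{j,t}-\gamma b_{j,t})$. The total weight never increases, so $W_{n+1}(j)\le1$. By (5) with $\lambda=\gamma$,
$$\frac1n\sum_ta_{j,t}\le(1+\gamma)\left[\frac1{(1-\gamma)n}\sum_tb_{j,t}+\frac{\ln(1/W_1(j))}{\gamma n}\right].$$
Let $\hat\mu=\mu_t$ for a uniformly random $t$, and take expectations. The case $j=r$ is the loss bound. The case $j=f$ gives the hallucination bound, because $Q_q\hat\mu\le\hat\mu/q$ under any judge. ∎

# Online Appendix A-5

The lower bounds in Theorems 4.2 and 4.3 use the designs and Lemma A-6-1 of Online Appendix A-6.

**Proof of Theorem 4.1.** Take one review and responses $[M]\cup\{\bot\}$, with $r(i)=i$ and $r(\bot)=0$. The human is uniform on $[M]$. The flags are the zero flag and the indicators of the single responses in $[M]$.

Let $\kappa=\max\{1,\ M\max_{i\in[M]}\Pr[\hat y=i]\}$. Put $V=(M-r(\hat y)+U)/M$, where $U$ is independent and uniform on $[0,1]$. Then $\mathbb EV=\mathrm{loss}+1/(2M)$. The density of $V$ on $[0,1]$ is at most $\kappa$, so
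$$\mathbb EV\ge\int_0^{1/\kappa}(1-\kappa v)\,dv=\frac1{2\kappa}.$$
Thus $\kappa\ge1/(2\beta+1/M)>1$. In particular, $\kappa$ equals $\mathrm{hal}_f/\eta_f$ for one of the nonzero flags. ∎

**Proof of Theorem 4.2.** For the upper bound, apply Theorem 3.4 with $\varepsilon=1$ and $\eta_f=0$. Its bound is at most $\alpha$ once $\beta n/d$ is a large enough constant multiple of $\alpha^{-1}\ln(1/\alpha)$.

For the lower bound, put $p=\lfloor1/(9\alpha)\rfloor\ge6$, $s=\lfloor\log_6p\rfloor$, and $k=\lfloor d/2\rfloor$. Then $(3^s-1)(s-1)<6^s\le p$. Let the reviews be the points of the $(k,p,s)$-design, let $\mathcal Y=\{\bot,v\}$, and let $\mathcal F$ consist of the flags $f_D$.

Two distinct lines share at most one point, so no three points of a block are shattered. Hence the dimension is at most $2k\le d$. Lemma A-6-1 gives
$$n^*_{\mathcal F}>\frac{kps}{100\beta}\ge c\,\frac d{\alpha\beta}\ln\frac1\alpha .$$
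This class has at most $(1+p3^s)^k$ members, as used in the remarks after the theorem.

For linear thresholds, take $k=\lfloor d/15\rfloor$. Give each block 15 coordinates. At a point $(j,t,h)$ with response $v$, the coordinates of block $j$ hold the monomials of degree at most four in $(t,h)$, and all others are zero. The template has the zero feature vector. Call this feature map $\phi$.

For a line $(a,b)$, put $\zeta=h-a-bt$. Then $-2p<\zeta<p$, so the point lies on the line exactly when $\zeta\in\{0,-p\}$. Equivalently, $\frac12-\zeta^2(\zeta+p)^2>0$. Use the coefficients of this polynomial in a block with a line, and zero coefficients in an empty block. Thus the class of flags $\mathbb 1\{\langle\theta,\phi\rangle>0\}$ contains the design. Its VC dimension is at most $d$. ∎

**Proof of Theorem 4.3.** A shattered transversal of size $k$ is a $(k,1,1)$-design. By Lemma A-6-1, $n^*_{\mathcal F}>k/(100\beta)$ for every finite $k\le d$. This proves case 3 and the lower bound in case 1.

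A star of size $p$, together with the zero flag, is a $(1,p,1)$-design. Taking $p=\lfloor1/(9\alpha)\rfloor$ gives the lower bound in case 2. The upper bound there follows from Theorem 3.4.

For the upper bound in case 1, we adapt the closure algorithm (Helmbold et al. 1990). Call a flag *consistent* if it flags no training pair. Output the best response that no consistent flag marks. A flag with $\eta_f=0$ is almost surely consistent, so $\mathrm{hal}_f=0$.

Among $n+1$ pairs, call $i$ *bad* if the learner trained on the other $n$ loses at pair $i$. If $i$ is bad, some flag marks pair $i$ and no other pair. Two bad indices $i$ and $j$ cannot share a review. If they did, $y_j$ would be available when $i$ is left out, so $y_i$ would score strictly higher than $y_j$, and the reverse would hold by symmetry.

The bad pairs therefore form a star. By exchangeability, $\mathrm{loss}\le d_\star/(n+1)$. ∎

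# Online Appendix A-6

The following construction uses many small sets with small pairwise intersections, in the spirit of the lower bound for ε-nets of Komlós et al. (1992).

Let $k,p,s$ be positive integers with $(3^s-1)(s-1)<p$. The *$(k,p,s)$-design* has $N=kps$ points $(j,t,h)$, where $j\in[k]$ is the *block*, $0\le t<s$, and $0\le h<p$. For integers $0\le a<p$ and $0\le b<3^s$, the *line* $(a,b)$ of block $j$ is
$$\{(j,\ t,\ (a+bt)\bmod p):0\le t<s\}.$$
Each point lies on exactly one line of each slope $b$. Lines of different slopes share at most one point. Indeed, common points at $t\ne t'$ would make $(b-b')(t-t')$ a nonzero multiple of $p$ with absolute value below $p$.

A class *contains* the design if there is a transversal $(x_z,v_z)$, indexed by the points $z$, with the following property. For every union $D$ of at most one line per block, some flag $f_D$ in the class has $f_D(x_z,v_z)=\mathbb 1\{z\in D\}$ for all $z$. Every point lies on a line, so $v_z\ne\bot$.

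**Lemma A-6-1.** Suppose $\mathcal F$ contains the $(k,p,s)$-design, $\alpha<1/(8p)$, and $0<\beta\le1/8$. Then $n^*_{\mathcal F}(\alpha,\beta)>N/(100\beta)$.

Proof. Use the judge $r(x_z,y)=\mathbb 1\{y=v_z\}$ and put $\tau=4\beta\le1/2$. Under $P_D$, the review is $x_z$ for a uniform point $z$. If $z\notin D$, the human answers $v_z$ with probability $\tau$ and $\bot$ otherwise. If $z\in D$, the human answers $\bot$. Thus $\eta_{f_D}=0$.

Draw $D$ at random as follows. Independently, each block is empty with probability $1/2$ and otherwise holds the line of a uniformly random pair $(a,b)$. Suppose a learner meets both requirements with $n\le N/(100\beta)$ examples.

Let $z$ be the test point, and let $E$ be the event that the learner outputs $v_z$. Let $H_0$ be the event that the block of $z$ is empty, and let $H_1$ be the event that $z\in D$. These have probabilities $1/2$ and $1/(2p)$. Averaging the two requirements over $D$ gives
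$$\beta\ge\tfrac12\tau\Pr[E^c\mid H_0],\qquad\alpha\ge\frac1{2p}\Pr[E\mid H_1].$$
Hence

$$\Pr[E\mid H_0]\ge\tfrac12,\qquad\Pr[E\mid H_1]<\tfrac14. \tag{7}$$

Under either $H_0$ or $H_1$, the point $z$ is uniform and the other blocks follow the prior independently. Fix $z$ and the other blocks. Let $P_0$ be the law of one example when the block of $z$ is empty. Let $P_{(b)}$ be its law when that block holds the line $\Gamma_b$ of slope $b$ through $z$. The sample has law $P_0^n$ under $H_0$ and law $\bar P=3^{-s}\sum_bP_{(b)}^n$ under $H_1$.

The ratio $dP_{(b)}/dP_0$ equals $\mathbb 1\{y=\bot\}/(1-\tau)$ on the reviews of $\Gamma_b$, and equals one elsewhere. Therefore
$$\mathbb E_{P_0}\left[\frac{dP_{(b)}}{dP_0}\,\frac{dP_{(b')}}{dP_0}\right]=1+\frac{|\Gamma_b\cap\Gamma_{b'}|}N\cdot\frac\tau{1-\tau}.$$
The intersection has size $s$ if $b=b'$ and size one otherwise. Put $u=n\tau/(N(1-\tau))\le0.08$. Then
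$$\chi^2(\bar P\,\|\,P_0^n)\le(e^u-1)+3^{-s}(e^{su}-1)\le(e-1)u+3^{-s}(e^s-1)u\le eu<\tfrac14,$$
where the second inequality uses convexity in $u\in[0,1]$.

Total variation is at most $\frac12\sqrt{\chi^2}$, so it is below $1/4$. Averaging over $z$ and the other blocks gives $\Pr[E\mid H_0]-\Pr[E\mid H_1]<1/4$. This contradicts (7). ∎
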